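# Lotteries, Pareto-Optimality, and Voluntary Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** No lottery can improve on a Pareto-optimal bipartite matching. Van Rossum and Dollevoet use this fact to model matching problems as linear programs with Pareto-optimality conditions. We determine all feasibility constraints with this property. They are exactly the constraints under which voluntary exchange works: for every endowment, some efficient and individually rational mechanism ignores how each agent ranks the options below the one she receives. For all other constraints, even randomised mechanisms fail. Under matroid constraints the mechanism can be made strategy-proof, with arbitrary indifferences. In general it cannot be made group strategy-proof. We also obtain a valid weight bound for the bilinear formulation of Max-Pareto.

## 1 Introduction

An allocation is Pareto-optimal (PO) when no other allocation helps some agent without hurting another. It is fractionally Pareto-optimal (fPO) when no lottery over allocations does so in expectation. The distinction matters for computation, because the fPO allocations are the ones that maximise a positively weighted sum of payoffs. Van Rossum and Dollevoet (2025) study Max-Pareto, the problem of maximising a linear function over the Pareto-optimal points of a polytope. They show that PO and fPO coincide for bipartite matchings, so that Max-Pareto contains the discrete house allocation problem. The two notions also coincide for certain bivalued valuations (Ebadian et al., 2022) and in certain approval elections (Becker et al., 2026). These results leave open which feasibility constraints have the property.

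Market design has a classification problem of its own. When each agent owns one house, top trading cycles is efficient, individually rational, and strategy-proof (Shapley and Scarf, 1974; Roth, 1982). Alcalde-Unzu and Molis (2011) and Jaramillo and Manjunath (2012) extend this to indifferences. In many richer markets, such mechanisms do not exist (Sönmez, 1999). For strict preferences, Suzuki et al. (2023) construct one under M-convex distributional constraints. For constraints imposed school by school, Imamura and Kawase (2025) identify generalised matroids as the boundary of existence. In that setting, matroids are also the boundary for obtaining all PO matchings by serial dictatorship (Imamura and Kawase, 2024). Root and Ahn (2020) study incentives and efficiency under arbitrary constraints. To our knowledge, no necessary and sufficient condition for exchange from endowments is known at that level of generality.

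In this work, we show that the two problems have a common answer. We allow an arbitrary finite set of feasible allocations. Our main result, Theorem 7, states that PO equals fPO for all payoffs if and only if every endowment admits an efficient, individually rational, and truncation-invariant mechanism. Both statements are equivalent to a combinatorial exchange property. The impossibility direction uses a parity argument, since the smallest obstruction can involve all agents.

We then ask how far the incentive property can be strengthened. For matroid constraints, we construct a strategy-proof mechanism that allows indifferences. When feasibility depends only on the set of allocated objects, PO equals fPO exactly when efficient, individually rational, and strategy-proof mechanisms exist. On the other hand, we give a constraint for which PO equals fPO but no such mechanism is group strategy-proof. We do not settle whether individual strategy-proofness can always be achieved.

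Section 2 introduces the model, and Section 3 characterises the constraints for which PO equals fPO. Section 4 proves the equivalence with exchange mechanisms. Section 5 treats strategy-proofness, and Section 6 returns to Max-Pareto.

## 2 Problem Description

Let $N=\{1,\dots,n\}$ be a set of agents. Agent $i$ has a finite set $O_i$ of *options*, such as objects, bundles, partners, or schedules. A *constraint* is any nonempty set
$$\mathcal F\subseteq O_1\times\dots\times O_n .$$
Its elements are the feasible allocations. Agent $i$ has a payoff function $u_i:O_i\to\mathbb R$, which may have ties. We write $u(x)=(u_1(x_1),\dots,u_n(x_n))$.

A payoff vector *dominates* another when it is at least as large in every entry and larger in some entry. An allocation $x\in\mathcal F$ is PO when no $u(z)$ with $z\in\mathcal F$ dominates $u(x)$. It is fPO when no convex combination of such vectors does. It is a *serial dictatorship outcome* when $u(x)$ is lexicographically maximal over $\mathcal F$ for some ordering of the agents.

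We call $\mathcal F$ *lottery-proof* when, for all payoff functions, every PO allocation is fPO.

## 3 Structural Properties

We first describe the obstruction to lottery-proofness.

**Definition 1.** A *request* consists of an allocation $x\in\mathcal F$, a nonempty set $S\subseteq N$, a target $y_i\in O_i\setminus\{x_i\}$ for each $i\in S$, and a set $I_j\subseteq O_j$ containing $x_j$ for each $j\notin S$.

1. An allocation $z\in\mathcal F$ is *admissible* if $z_j\in I_j$ for all $j\notin S$.
2. The request is *attainable* if each $i\in S$ receives $y_i$ in some admissible allocation.
3. A *trade* is an admissible $z$ with $z_i\in\{x_i,y_i\}$ for all $i\in S$ and $z_i=y_i$ for some $i\in S$.

A *deadlock* is an attainable request without a trade. The constraint has the *exchange property* if it has no deadlock.

Informally, the agents outside $S$ are content with anything in their sets, and each member of $S$ could reach her target if the other members gave way. The exchange property says that some members can then reach their targets while the rest stay put. For example, every constraint with two options per agent has this property, because any allocation witnessing attainability is a trade.

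In house allocation, the PO allocations are the serial dictatorship outcomes (Svensson, 1994; Abdulkadiroğlu and Sönmez, 1998). The next result shows that lottery-proofness always arises in this way.

**Theorem 2.** *For every constraint $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is lottery-proof.*

*(b) $\mathcal F$ has the exchange property.*

*(c) For all payoff functions, every PO allocation is a serial dictatorship outcome.*

*Proof.* (a) ⇒ (b). Suppose there is a deadlock. For $j\notin S$, let $u_j$ be $0$ on $I_j$ and $-1$ elsewhere. For $i\in S$, let $u_i(y_i)=|S|$, $u_i(x_i)=0$, and $u_i=-1$ elsewhere. An allocation dominating $x$ would be a trade, so $x$ is PO.

For each $i\in S$, take an admissible allocation in which $i$ receives $y_i$. The uniform lottery over these $|S|$ allocations gives each member of $S$ at least $1/|S|$, and gives everyone else $0$. Hence $x$ is not fPO.

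(b) ⇒ (c). Let $x$ be PO. We order the agents one at a time, and let $S$ be the set of agents not yet ordered. For $j\notin S$, put $I_j=\{o:u_j(o)=u_j(x_j)\}$. We maintain that $x$ is lexicographically maximal for the agents ordered so far. The lexicographic maximisers are then exactly the admissible allocations.

Suppose every $i\in S$ receives, in some admissible allocation, an option $y_i$ with $u_i(y_i)>u_i(x_i)$. This is an attainable request, and a trade for it would dominate $x$. So some $i\in S$ has no such option, and we place her next in the order.

(c) ⇒ (a). Let $x$ be PO, and take an ordering for which it is lexicographically maximal. Give the $k$-th agent weight $\varepsilon^k$. Since $\mathcal F$ is finite, $x$ maximises the weighted sum of payoffs for small $\varepsilon>0$. A dominating lottery would have a larger weighted sum. ∎

Smallest deadlocks have a cyclic form, in which each member can help the next by giving way.

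**Lemma 3.** *Take a deadlock with $|S|$ as small as possible. Then $|S|\ge2$, and $S$ has a cyclic order with the following property. For each $i\in S$, there is an admissible allocation $z^i$ in which the successor of $i$ receives her target, and every other $j\in S\setminus\{i\}$ receives $x_j$.*

*Proof.* If $|S|=1$, an allocation witnessing attainability is a trade. So $|S|\ge2$.

Remove an agent $i$ from $S$ and set $I_i=O_i$. The admissible allocations do not change, so the new request is attainable. By minimality, it has a trade $z^i$. Draw an arc from $i$ to every $j\in S\setminus\{i\}$ with $z^i_j=y_j$. Every member of $S$ has an outgoing arc, so there is a shortest directed cycle $C$.

Now restrict the original request to $C$, setting $I_j=\{x_j,y_j\}$ for $j\in S\setminus C$. The allocations $z^i$ with $i\in C$ show that this request is attainable. Any trade for it is a trade for the original request. It is therefore a deadlock, and $C=S$ by minimality. An arc outside $C$ would create a shorter cycle, so there is none. ∎

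These cycles can be arbitrarily long.

**Example 4.** Place $n\ge2$ agents on a circle, each with options $\{0,1,\star\}$. At most one agent may receive $\star$, and only if her predecessor receives $1$. The request with $x=(0,\dots,0)$, $S=N$, and all targets $\star$ is a deadlock.

There is no smaller one. Take any deadlock, and suppose some $j$ has $x_j=\star$. Then $j\notin S$, as she could move to her target alone. Also $I_j\ne\{\star\}$, as otherwise the admissible allocations would form a product set, which has no deadlock. Moving $j$ within $I_j$, we may assume that nobody holds $\star$. All targets are then $\star$, since any other move is possible alone. If $S\ne N$, some member of $S$ has a predecessor $j\notin S$. Attainability gives $1\in I_j$, and hence a trade.

## 4 Exchange Mechanisms

We define the required properties of mechanisms in Section 4.1. Section 4.2 gives a general trading procedure, and Section 4.3 proves the main theorem.

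### 4.1 Preliminaries

Fix an *endowment* $e\in\mathcal F$. Each agent $i$ reports a weak order $R_i$ on $O_i$, which we view as a list of indifference classes from best to worst. A *mechanism* maps each profile $R$ to a feasible allocation. It is *efficient* if the outcome is always PO. It is *individually rational* if every agent $i$ weakly prefers her outcome to $e_i$. It is *strategy-proof* if no agent can obtain a strictly better option by misreporting.

The *head* of $R_i$ at an option $o$ is the initial part of the list, up to and including the class of $o$.

**Definition 5.** A mechanism is *truncation-invariant* if the following holds. Whenever it selects $z$ at $R$, and $R_i'$ has the same head at $z_i$ as $R_i$, it also selects $z$ at $(R_i',R_{-i})$.

Closely related axioms are standard in matching theory; see Ehlers and Klaus (2016). Together with individual rationality, the property removes any gain from truncating, that is, from cutting a list short and ranking the endowment alone in the next place. An agent who does so either receives her endowment or leaves the outcome unchanged.

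A *randomised mechanism* selects a lottery over $\mathcal F$. It is efficient, or individually rational, if every allocation selected with positive probability is. It is truncation-invariant if the probability of each $z$ is unchanged when an agent $i$ switches between two reports with the same head at $z_i$.

### 4.2 A Trading Procedure

During the procedure, every agent is either *active* or *settled*. A settled agent has been promised one of her indifference classes. Initially, all agents are active. A class of an active agent is *available* if some feasible allocation keeps all promises and gives her an option in that class. Each round has three steps.

1. Every active agent points to her best available class.
2. A nonempty *executable* set $T$ of active agents is selected. This means that some feasible allocation keeps all promises, gives each member of $T$ an option in the class she points to, and gives all other active agents their endowments.
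3. The members of $T$ become settled and are promised the classes they point to.

When all agents are settled, we return the first feasible allocation, in a fixed order, that keeps all promises. A *selection rule* chooses $T$ using only the current promises and the classes pointed to.

**Lemma 6.** *If the selection rule finds an executable set in every round, the procedure is efficient, individually rational, and truncation-invariant.*

*Proof.* At the start of each round, some feasible allocation keeps the promises and gives all active agents their endowments. The class of $e_i$ is therefore available while $i$ is active. This gives individual rationality.

Suppose every agent weakly prefers $z\in\mathcal F$ to the outcome. If $z$ keeps the promises made before some round, then the class of $z_i$ is available to each agent $i$ who settles in that round. It cannot be better than the class she is promised, so it equals that class. By induction, $z$ keeps all promises, and nobody strictly prefers it. This gives efficiency.

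Finally, the class of an agent's final option is available in every round in which she is active. She therefore only points to classes in her head at that option. Any report with the same head produces the same run. ∎

### 4.3 Characterisation

**Theorem 7.** *For every constraint $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is lottery-proof.*

*(b) Every endowment admits an efficient, individually rational, and truncation-invariant mechanism.*

*(c) Every endowment admits a randomised mechanism with these three properties.*

*Proof.* (a) ⇒ (b). By Lemma 6, it suffices to show that an executable set exists in every round. We can then select the first one in a fixed order.

If an active agent points to the class of her endowment, she forms an executable set on her own. Otherwise, let $S$ be the set of active agents and let the sets $I_j$ be the promised classes. Let $x$ keep the promises and give all active agents their endowments. For each $i\in S$, choose a target in the class she points to that she receives in some admissible allocation. This request is attainable, so it has a trade by Theorem 2. The agents who receive their targets form an executable set.

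(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose $\mathcal F$ is not lottery-proof. By Theorem 2, it has a deadlock. Take one with $|S|$ minimal, use $x$ as the endowment, and consider a mechanism as in (c). For each $K\subseteq S$, define a profile $R^K$ by the following lists of classes.

- An agent $j\notin S$ lists $I_j$, followed by all remaining options, if any.
- An agent $i\in K$ lists $\{y_i\}$, followed by all remaining options.
- An agent $i\in S\setminus K$ lists $\{y_i\}$, then $\{x_i\}$, then all remaining options.

Let $p_K(z)$ be the probability of $z$ at $R^K$. Let $\mathcal W$ be the set of feasible allocations in which some member of $S$ receives her target.

At $R^\emptyset$, an individually rational allocation in $\mathcal W$ would be a trade. Now let $K\ne\emptyset$ and $i\in K$. An individually rational allocation outside $\mathcal W$ leaves every agent exactly as well off as $x$ does. It is therefore dominated by the allocation $z^i$ of Lemma 3. We obtain
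$$p_\emptyset(\mathcal W)=0,\qquad p_K(\mathcal W)=1\quad\text{for all }K\neq\emptyset. \tag{1}$$

Fix $z\in\mathcal W$ and an agent $i\in S$ with $z_i=y_i$. Her two possible reports have the same head at $y_i$. Truncation-invariance gives $p_K(z)=p_{K\cup\{i\}}(z)$ for all $K\subseteq S\setminus\{i\}$. Hence $\sum_{K\subseteq S}(-1)^{|K|}p_K(z)=0$. Summing over $z\in\mathcal W$ and using (1) yields
$$0=\sum_{K\subseteq S}(-1)^{|K|}p_K(\mathcal W)=\sum_{\emptyset\ne K\subseteq S}(-1)^{|K|}=-1,$$
a contradiction. ∎

## 5 Strategy-Proofness

A mechanism is *non-bossy* if no agent can change the allocation without changing her own option. On strict preferences, every group strategy-proof mechanism is strategy-proof and non-bossy (Pápai, 2000). We obtain these two properties for matroids in Section 5.1, and show in Section 5.2 that lottery-proofness alone does not suffice.

### 5.1 Matroid Constraints

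We call $\mathcal F$ *matroidal* if there is a matroid $M$ on the disjoint union of the sets $O_i$ such that $x\in\mathcal F$ exactly when $\{x_1,\dots,x_n\}$ is independent. For bipartite matchings, an agent's options are her edges and a private option of staying unmatched, and $M$ allows one edge per object. Capacities and nested quotas are matroidal as well.

We use the theorem on induced matroids (Perfect, 1969). Given a finite family of subsets of a matroid, the subfamilies that have an independent system of distinct representatives are the independent sets of a matroid. This lets us treat an entire indifference class as a single element. The pointing rule below follows the priority-based trading cycles that Suzuki et al. (2023) use for strict preferences.

**Theorem 8.** *Under a matroidal constraint, every endowment admits an efficient, individually rational, truncation-invariant, and strategy-proof mechanism. This mechanism is non-bossy on strict preferences. In particular, matroidal constraints are lottery-proof.*

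*Proof.* Let $\widehat M$ be the matroid induced by $M$ on the family of all nonempty subsets of the sets $O_i$, truncated to rank $n$. Write $\operatorname{cl}$ for its closure, and identify $e_i$ with $\{e_i\}$. A choice of one subset per agent is a basis exactly when some feasible allocation gives each agent an option in her subset.

Consider a round with promised classes $P$ and active agents $S$. Then $P\cup\{e_k:k\in S\}$ is a basis. For $j=1,\dots,n+1$, define
$$L_j=\operatorname{cl}\big(P\cup\{e_k:k\in S,\ k\ge j\}\big).$$
We say that $j$ *owns* the elements of $L_j\setminus L_{j+1}$. Only active agents own elements, and each owns her endowment. Every available class lies outside $L_{n+1}=\operatorname{cl}(P)$, so it has an owner. Draw an arc from each active agent to the owner of the class she points to. The selection rule picks the first directed cycle in a fixed order, with loops allowed.

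*Cycles are executable.* Choose for each $k\in S$ an element $f_k$ owned by $k$. For active $j$, the rank of $L_j$ exceeds that of $L_{j+1}$ by one. Downward induction therefore gives
$$L_j=\operatorname{cl}\big(P\cup\{f_k:k\in S,\ k\ge j\}\big)\quad\text{for all }j. \tag{2}$$
In particular, $P\cup\{f_k:k\in S\}$ is a basis. Given a cycle $T$, let $f_k$ be the class pointed to by the predecessor of $k$ if $k\in T$, and let $f_k=e_k$ otherwise. The resulting basis shows that $T$ is executable.

*Ownership persists.* Settle $T$, and let $L'_j$ be the new flats. Suppose $B$ was owned by $j\in S\setminus T$. By (2), $B\in L_j\subseteq L'_j$. Replacing $f_j$ by $B$ in the previous paragraph gives another basis. Hence $B$ lies outside $\operatorname{cl}(P\cup\{f_k:k\in S\setminus\{j\}\})$, which contains $L'_{j+1}$. So $j$ still owns $B$.

*The order of cycles is irrelevant.* Distinct cycles $T$ and $T'$ are disjoint. After $T$ is settled, the classes that the members of $T'$ pointed to keep their owners. By (2) in the new round, they remain available. Better classes remain unavailable. Thus $T'$ is still a cycle with the same classes, and settling $T$ and $T'$ in either order gives the same promises. Induction on the number of active agents shows that the final promises do not depend on the order.

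*Incentives.* Fix an agent $i$ and the other reports. Settle cycles avoiding $i$ for as long as possible. The state reached does not depend on her report. In that state she lies on a cycle whatever she reports, so she can be settled next. Every report gives her an option compatible with the promises already made, and the truthful report gives her a best such option. This proves strategy-proofness.

With strict preferences, her option determines this cycle, and the rest of the run does not use her report. This proves non-bossiness. The remaining claims follow from Lemma 6 and Theorem 7. ∎

Availability and ownership can both be computed by matroid intersection. The mechanism therefore runs in polynomial time, given an independence oracle for $M$.

For an important class of constraints, we obtain an equivalence with strategy-proofness alone. Let $\mathcal B$ be a nonempty family of $n$-element subsets of a finite set $E$ of objects. Let $\mathcal F_{\mathcal B}$ consist of all assignments of distinct objects to the agents in which the allocated set belongs to $\mathcal B$.

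**Theorem 9.** *The following are equivalent.*

*(a) $\mathcal F_{\mathcal B}$ is lottery-proof.*

*(b) Every endowment admits an efficient, individually rational, and strategy-proof mechanism.*

*(c) $\mathcal B$ is the family of bases of a matroid.*

*Proof.* If (c) holds, give each agent her own parallel copy of every object. This shows that $\mathcal F_{\mathcal B}$ is matroidal, so Theorem 8 gives (a) and (b).

Suppose (c) fails, and let $\mathcal I$ consist of all subsets of members of $\mathcal B$. A nonempty family closed under subsets is a matroid once the augmentation axiom holds for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ (Schrijver, 2003, Theorem 39.1). So there are a set $Z$ and distinct objects $a,b,c\notin Z$ with
$$Z\cup\{a\},\ Z\cup\{b,c\}\in\mathcal I,\qquad Z\cup\{a,b\},\ Z\cup\{a,c\}\notin\mathcal I .$$

Take a feasible $x$ that allocates all of $Z$ and has $x_1=b$ and $x_2=c$. Let $S=\{1,2\}$ and $y_1=y_2=a$. Put $I_j=\{x_j\}$ for the holders of $Z$, and $I_j=E$ for the remaining agents. This is a deadlock, so (a) fails by Theorem 2.

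Now suppose a mechanism as in (b) exists for the endowment $x$. Consider the profiles $R^K$ from the proof of Theorem 7. Equation (1) used only efficiency and individual rationality, so some member of $S$ receives $a$ at $R^{\{2\}}$. It must be agent 1, since otherwise she keeps $b$ and the outcome is a trade. By strategy-proofness, agent 1 also receives $a$ at $R^{\{1,2\}}$. By symmetry, so does agent 2. This is impossible. ∎

### 5.2 A Limit to Group Strategy-Proofness

We construct a lottery-proof constraint with six *tenants* and one *landlord*. The tenants form three pairs, and each pair competes for its own house. A tenant's options are the house, denoted by $h$, and the *indices* $0,1,\dots,q$. A *state* of a pair is any choice of options for its two members other than $(h,h)$.

A *type* selects two of the three pairs and marks one member of each. There are twelve types. We write $[q]=\{1,\dots,q\}$.

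**Lemma 10.** *For large $q$, there is a set $\mathcal T\subseteq[q]^3$, with a type assigned to each triple, such that:*

*(i) distinct triples agree in at most one coordinate;*

*(ii) if $Q_1,Q_2,Q_3\subseteq[q]$ each have size at least $q/4$, then $Q_1\times Q_2\times Q_3$ contains a triple of every type.*

*Proof.* Include each triple independently with probability $q^{-7/4}$, and give it a uniformly random type. For fixed sets $Q_p$ and a fixed type, the number of suitable triples is binomial with mean at least $q^{5/4}/768$. There are at most $12\cdot8^q$ choices. By the Chernoff and union bounds, all these numbers are $\Omega(q^{5/4})$ with probability tending to one.

The expected number of pairs of included triples that agree in two coordinates is at most $3\sqrt q$. With probability at least $1/2$, there are at most $6\sqrt q$ such pairs. Take an outcome in which both events occur, and delete one triple from each such pair. ∎

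Each $s\in\mathcal T$ defines a *block* $\beta=\beta_1\times\beta_2\times\beta_3$, where $\beta_p$ is a set of states of pair $p$. If pair $p$ has a marked member, $\beta_p$ contains only the state in which she holds $s_p$ and her partner holds $h$. For the unmarked pair,
$$\beta_p=\{(h,s_p),(s_p,h),(s_p,s_p)\}.$$
Every state in $\beta_p$ determines $s_p$. Lemma 10(i) therefore gives the following property.

> (∗) If two triples of states lie in blocks and differ in at most one pair, then these blocks coincide.

Let $\mathcal G$ be the constraint on the tenants that consists of all triples of states lying in no block. Every element of a block uses at least two houses, so $\mathcal G$ contains every allocation that uses at most one.

The landlord is agent $0$, with options $a_0,a_1,\dots,a_6,c$. The constraint $\mathcal F^*$ allows her:

- $a_0$ if no tenant holds a house;
- $a_j$, for $j\ge1$, if tenant $j$ holds a house and no other tenant does;
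- $c$ if the tenants' allocation belongs to $\mathcal G$.

The landlord can always move to $c$. When she does not hold $c$, feasibility does not depend on the values of the indices.

**Lemma 11.** *The constraint $\mathcal F^*$ has the exchange property.*

*Proof.* We first treat $\mathcal G$. Suppose it has a deadlock, so that $|S|\ge2$. Call a state *allowed* if each of its members $i\in S$ holds $x_i$ or $y_i$, and each of its members $j\notin S$ holds an option in $I_j$.

Every $i\in S$ holds $y_i$ in some allowed state $t^i$ of her pair. Indeed, her partner $k$ can keep $x_k$ unless $y_i=x_k=h$. In that case $k$ takes $y_k$ if $k\in S$. Otherwise she takes an index in $I_k$, which exists by attainability.

Fix $i\in S$, in pair $p$. Every combination of $t^i$ with allowed states of the other two pairs lies in a block, as it is not a trade. Changing one pair at a time and using (∗), we find that they all lie in one block $\beta$. Thus $\beta_r$ contains all allowed states of pair $r$, for each $r\ne p$.

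Suppose some $k\in S$ belongs to another pair. A combination containing both $t^i$ and $t^k$ shows that $k$ yields the same block. Then $\beta_p$ also contains all allowed states of its pair, and $x\in\beta$. This is impossible.

So $S=\{i,k\}$ is the pair $p$. Keep the other pairs as in $x$. By (∗), the infeasible choices for $p$ are $\beta_p\cup\{(h,h)\}$, which is a product of two option sets. This product contains $(y_i,x_k)$ and $(x_i,y_k)$, and hence $(x_i,x_k)$. This contradiction proves the exchange property for $\mathcal G$.

Now suppose $\mathcal F^*$ has a deadlock. If $0\in S$ and $x_0=c$, or if $0\notin S$ and $c\in I_0$, then a trade in $\mathcal G$ for the tenants in $S$ extends to $\mathcal F^*$. If $0\in S$ and $y_0=c$, the landlord can move alone. So none of these cases occurs, and in particular $x_0\ne c$.

A tenant can then change her index alone. Hence, for each tenant $k\in S$, the set $\{x_k,y_k\}$ consists of $h$ and one index. Choose $i\in S$, taking the landlord if possible, and an admissible $z$ with $z_i=y_i$. Then $z_0\ne c$. Whenever a tenant $k\in S$ holds an index in $z$, replace it by the index in $\{x_k,y_k\}$. The result is a trade, a contradiction. ∎

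**Theorem 12.** *The constraint $\mathcal F^*$ is lottery-proof. For the endowment $(a_0,0,\dots,0)$, no mechanism is efficient, individually rational, strategy-proof, and non-bossy, even on strict preferences.*

*Proof.* The first claim follows from Lemma 11 and Theorem 2. Suppose such a mechanism exists. We write each report only down to the endowment, with the remaining options following in a fixed order.

*Step 1: if the landlord reports $(c,a_0)$, each tenant $j$ can obtain any index $s\in[q]$.* Fix the reports of the other tenants.

Let the landlord first report $(a_j,a_0)$, so that she does not receive $c$. If $j$ reports $(s,0)$, efficiency and individual rationality give her $s$. By strategy-proofness, she also receives $s$ from the report $(s,h,0)$, and the landlord then does not receive $a_j$. If $j$ reports $(h,0)$, efficiency and individual rationality give the landlord $a_j$.

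Now let the landlord report $(a_j,c,a_0)$. By strategy-proofness, this does not change whether she receives $a_j$. So the report $(h,0)$ gives $h$ to $j$ and $a_j$ to the landlord. The report $(s,h,0)$ gives the landlord $c$, by efficiency, and gives $j$ either $s$ or $h$, by strategy-proofness. Non-bossiness excludes $h$.

Finally, let the landlord switch to $(c,a_0)$. She still receives $c$, so by non-bossiness $j$ still receives $s$.

*Step 2: every pair has a winner.* From now on, the landlord reports $(c,a_0)$ and receives $c$. Each tenant $j$ reports $(h,s_j,0)$ for some $s_j\in[q]$. By Step 1 and strategy-proofness, she receives $h$ or $s_j$.

Suppose both members of a pair receive indices. By efficiency, giving the house to either of them must produce an element of a block. By (∗), it is the same block in both cases. The pair is then unmarked in that block, and the outcome itself lies in the block. This is impossible. So each pair has one winner, who receives $h$, and one loser.

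*Step 3: each pair fixes a loser elsewhere.* By strategy-proofness, whether a tenant wins does not depend on her own index. The winner of a pair therefore does not depend on either index of that pair. By non-bossiness, the outcome does not depend on the index of a winner.

Fix the indices of one pair $r$, and let $p,p'$ be the other pairs. The winner of $p$ depends only on the indices of $p'$, and vice versa. If the winner of $p$ is not constant, each member of $p$ wins for suitable indices of $p'$. Neither index of $p$ can then affect the winner of $p'$. So at least one of the two pairs has a constant winner.

Hence, for each $s\in[q]$, there is a tenant $g_r(s)$ outside pair $r$ who loses whenever both members of $r$ report the index $s$.

*Step 4: contradiction.* Each $g_r$ takes at most four values, so it is constant on a set $Q_r$ of size at least $q/4$. The three resulting tenants do not all belong to one pair. Mark two of them that belong to different pairs. By Lemma 10(ii), $Q_1\times Q_2\times Q_3$ contains a triple of this type.

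Let both members of each pair report the corresponding coordinate of this triple. Both marked tenants lose, so the outcome lies in the block of the triple and is infeasible. ∎

By Theorem 8, $\mathcal F^*$ is not matroidal. The lottery-proof constraints thus form a strictly larger class than the matroidal ones. The proof above relies on non-bossiness, and it remains open whether strategy-proofness alone can be added to Theorem 7(b).

## 6 Bilinear Programming Formulation

We return to Max-Pareto. Represent each allocation by a 0/1 vector with one coordinate per agent-option pair. Let $\mathcal X$ be the convex hull of $\mathcal F$, and let $U$ be the linear map with $Ux=u(x)$ on $\mathcal F$. Van Rossum and Dollevoet (2025) formulate Max-Pareto as
$$\max\big\{c^\top x:\ x\in\mathcal X,\ \ w\ge\mathbf 1,\ \ w^\top Ux\ge w^\top Uz\ \text{ for all }z\in\mathcal X\big\}. \tag{3}$$
Their Lemma 4 shows that the optimum is attained at a vertex of $\mathcal X$. They have no valid upper bound on $w$, and use bounded weights only as a heuristic.

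**Proposition 13.** *The value of (3) equals the maximum of $c^\top x$ over the PO allocations, for all payoffs and all $c$, if and only if $\mathcal F$ has the exchange property. In that case, for payoffs in $\{0,1,\dots,W\}$, the bounds $w_i\le(W+1)^{n-1}$ do not change the value.*

*Proof.* The vertices of $\mathcal X$ are the feasible allocations, and the Pareto-optimal vertices are the fPO allocations. Under the exchange property, these are the PO allocations by Theorem 2. Without it, some payoffs admit an allocation $x$ that is PO but not fPO. For $c=x$, the discrete optimum is then $n$, while the value of (3) is at most $n-1$.

For the bound, take an optimal PO allocation. By Theorem 2, it is lexicographically maximal for some ordering. Give the $k$-th agent weight $(W+1)^{n-k}$, and consider any allocation with a different payoff vector. If the first difference is in position $k$, the weighted loss there is at least $(W+1)^{n-k}$. The weighted gain in all later positions is at most
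$$W\sum_{l=0}^{n-k-1}(W+1)^l=(W+1)^{n-k}-1 .$$
These weights therefore make the optimal allocation feasible in (3). ∎

The bound cannot be improved substantially. Proposition 15 of van Rossum and Dollevoet (2025) gives a matching instance with $W=n$ in which a PO matching needs a weight ratio of at least $(n-1)^{n-1}$. For $W=n$, our bound exceeds this by a factor of less than $8$.
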